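# On Perceptual Lossy Compression with Qubits: The Exact Rate-Distortion-Perception Function and the Kabatiansky–Levenshtein Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Without shared randomness, perfect perceptual quality doubles the lowest mean square error (MSE) of lossy compression. This law assumes that the compressed representation is classical. We determine what replaces it when the source and reconstruction are classical but the representation may contain qubits. *1)* For the Gaussian source, we find the exact tradeoff among distortion, Wasserstein perception, bits, qubits and shared randomness. *2)* At perfect perception and without shared randomness, the least rate is exactly the Kabatiansky–Levenshtein bound for spherical codes. *3)* For every source with finite variance and finite differential entropy, the high-rate cost of perfect perception is exactly $\kappa_*\approx1.743$ in place of 2. The converse holds at every block length. It rests on a new sharp entropy power inequality for the outcomes of measuring an entangled state. A two-stage coding framework attains the bounds.

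## 1. Introduction

Modern codecs are expected to produce reconstructions that are close to the input and also distributed like natural data. Blau & Michaeli (2019) formalized these demands as a rate-distortion-perception tradeoff. Yan et al. (2021) and Theis & Agustsson (2021) showed that preserving the source distribution multiplies the lowest MSE by exactly two. Randomness shared by the encoder and decoder reduces this factor (Saldi et al., 2015; Wagner, 2022). The full tradeoff for MSE and Wasserstein perception is now known (Qu et al., 2025); see Chen & Khisti (2026) for a survey.

All of these results assume that the representation consists of bits. In Shannon's theory this loses nothing, since by the bound of Holevo (1973) qubits cannot improve the rate-distortion function of a classical source. Under a perception constraint, however, bounding the mutual information only gives the limit for unlimited shared randomness. At high rate, that leaves the cost of perception anywhere between 1 and 2. We address two questions:

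1. What is the exact cost of perceptual reconstruction when the representation may be a quantum state?
2. Which coding framework attains it?

Our contributions are the following.

First, we prove a sharp entropy power inequality for variables obtained by measuring the two halves of an entangled state (Theorem 1).

Second, we determine the Gaussian tradeoff for every total rate, quantum rate, shared-randomness rate and perception level (Theorem 2). The answer is a minimum over one scalar parameter, and the known classical formulas are its value at zero. At perfect perception without shared randomness, it coincides with the bound of Kabatiansky & Levenshtein (1978) at every angle.

Finally, we show that the high-rate cost is the same for all sources with finite variance and finite differential entropy (Theorem 3). The factor 2 becomes $\kappa_*\approx 1.743$, where $\frac12\log_2(4/\kappa_*)=0.599\ldots$ is the Kabatiansky–Levenshtein sphere-packing exponent.

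The main difficulty is the converse. The argument of Yan et al. (2021) uses the fact that source and reconstruction are independent given the message, and a quantum message cannot be conditioned on in this way. We instead reveal both variables gradually through correlated Gaussian noise and track the entanglement that remains. The problem then reduces to the positivity of one $2\times2$ matrix. Section 4.2 compares this with earlier work.

## 2. Preliminaries

### 2.1. Codes and Perceptual Quality

Logarithms are natural, and rates and distortions are per coordinate. The source is a distribution $p$ on $\mathbb R^d$ with finite second moment and finite differential entropy. A block $X\in\mathbb R^n$ consists of $n/d$ independent samples and has law $p_X$. We normalize $\mathbb EX=0$ and $\mathbb E\|X\|^2=n$. The entropy power is
$$\nu=\frac{e^{2h(X)/n}}{2\pi e}\in(0,1],$$
and it equals 1 for the standard Gaussian source.

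An $(R,Q,C)$ code has three parts.

- A seed $K$, independent of $X$ and uniform on at most $e^{nC}$ values, is known to both parties.
- From $(X,K)$, the encoder produces an index $J\in\{1,\dots,M_c\}$ and a density matrix on $\mathbb C^{M_q}$, where $M_cM_q\le e^{nR}$ and $M_q\le e^{nQ}$.
- The decoder applies a measurement (POVM) depending on $(K,J)$, with outcome $\hat X\in\mathbb R^n$.

Private randomness is free, and there is no prior entanglement. Thus $Q=0$ gives classical codes, while $Q\ge R$ allows the whole message to be quantum. Throughout, $R>0$ and $C<\infty$.

Let $D(R,Q,C,P)$ be the infimum of $\frac1n\mathbb E\|X-\hat X\|^2$ over all block lengths and all such codes satisfying
$$W_2^2(p_X,p_{\hat X})\le nP,$$
where $W_2$ is the quadratic Wasserstein distance. Perfect perception is $P=0$. We write $D_0(R)$ for Shannon's distortion-rate function.

### 2.2. The Classical Tradeoff

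In this notation, the doubling law reads $D(R,0,0,0)=2D_0(R)$.

Intermediate perception levels are reached by interpolation (Freirich et al., 2021; Yan et al., 2022). Suppose a decoder has a conditional-mean estimate with MSE $u$ and a perfect-perception output with MSE $v$. Interpolating between them gives perception level $P$ at distortion
$$f_P(u,v)=u+\Big(\sqrt{(v-u)_+}-\sqrt P\Big)_+^2. \tag{1}$$
The function $f_P$ is convex and nondecreasing in each argument. For $v>u$ its gradient is $(1-\theta,\theta)$, where
$$\theta=\Big(1-\sqrt{P/(v-u)}\Big)_+. \tag{2}$$

### 2.3. Quantum Couplings

Let $\Psi:\mathcal H'\to\mathcal H$ be an operator between separable Hilbert spaces, with Hilbert–Schmidt norm $\|\Psi\|=1$. Let $\Pi$ and $\Pi'$ be projection-valued measures on $\mathbb R^n$ and $\mathbb R^n\times\mathbb R^n$, acting on $\mathcal H$ and $\mathcal H'$ respectively. The law
$$\Pr[X\in \mathsf A,\ (Y,\tilde X)\in \mathsf B]=\|\Pi(\mathsf A)\Psi\,\Pi'(\mathsf B)\|^2 \tag{3}$$
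is called a *quantum coupling*. It describes two parties measuring a shared pure state: one obtains $X$ and the other $(Y,\tilde X)$. Its rank is the rank of $\Psi$. Its *entanglement* $S(\Psi)$ is the Shannon entropy of the squared singular values of $\Psi$, so $S(\Psi)\le\log\operatorname{rank}\Psi$.

For $0\le c<1$, let $\varphi_c$ be the density of a standard Gaussian pair with correlation $c$. Let $\Gamma_c$ be the operator on $L^2(\mathbb R)$ with kernel $\sqrt{\varphi_c}$. Writing $c=1/\cosh r$, Mehler's formula gives its squared singular values as $(1-e^{-2r})e^{-2rj}$, $j\ge0$. Its entanglement is therefore
$$s(c)=(m+1)\log(m+1)-m\log m,\qquad m=\frac12\Big(\frac1{\sqrt{1-c^2}}-1\Big). \tag{4}$$
Differentiating gives
$$s'(c)=\frac{\tau(c)}{1-c^2},\qquad \tau(c)=\frac r{\sinh r}=\int_0^\infty\frac{c\,dy}{1+c\cosh y}. \tag{5}$$
The integral shows that $\tau$ is increasing and strictly concave on $[0,1]$, with $\tau(0)=0$, $\tau(1)=1$ and $\tau'(1)=1/3$. In particular, $\tau(c)>c$ on $(0,1)$.

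It also follows that $\tau(c)-(1+c)/2$ has a single zero $c_*$ in $(0,1)$, where it changes from negative to positive. This expression has the sign of the derivative of $(1-c)e^{2s(c)}$. We define
$$\kappa_*=\min_{0\le c<1}2(1-c)e^{2s(c)}=2(1-c_*)e^{2s(c_*)}. \tag{6}$$

## 3. Main Results and Proposed Coding Framework

### 3.1. Analysis of the Tradeoff with a Quantum Representation

We first turn a code into a quantum coupling (the proof is in Appendix A).

**Lemma 1.** *For any $(R,Q,C)$ code with perception level $P$ and finite distortion, the decoder can generate $Y\sim p_X$ and a square-integrable $\tilde X$ such that*
$$\tfrac1n\mathbb E\|X-\hat X\|^2\ge f_P(\tilde u,\tilde v),\qquad \tilde u=\tfrac1n\mathbb E\|X-\tilde X\|^2,\quad \tilde v=\tfrac1n\mathbb E\|X-Y\|^2.$$
*Conditioned on any value of $(K,J)$, the triple $(X,Y,\tilde X)$ is a quantum coupling of rank at most $M_q$.*

The next result is the main tool (the proof is in Appendix B). For $c\in(0,1)$, $\eta>0$ and $\lambda\in(0,1]$, put
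$$k=\frac1{\eta+\eta^{-1}-2c},\qquad \beta=\lambda k(\eta^{-1}-c),\qquad \gamma=\frac1{s'(c)}\Big(\lambda k+\frac{(1-\lambda)c}{1-c^2}\Big). \tag{7}$$

**Theorem 1.** *Suppose that $\gamma\ge1$. Then $0<\beta<1$. Let $(X,Y,\tilde X)$ be any quantum coupling of finite rank, with finite second moments and finite $h(X)$ and $h(Y)$. Set*
$$V=\sqrt k\,\big(\eta^{1/2}X-\eta^{-1/2}Y\big),\qquad V'=\frac{X-\tilde X}{\sqrt{1-c^2}}.$$
*Then*
$$(1-\beta)h(X)+\beta h(Y)\le\lambda h(V)+(1-\lambda)h(V')+\gamma\big(S(\Psi)-ns(c)\big). \tag{8}$$

The two sides of (8) agree for the infinite-rank coupling $\Gamma_c^{\otimes n}$ with $\tilde X=cY$, since $X,Y,V,V'$ are then all standard Gaussian. The choice $c=c_*$, $\eta=\lambda=1$ has $\gamma=1$ and gives
$$h(X-Y)\ge\frac{h(X)+h(Y)}2-S(\Psi)+\frac n2\log\kappa_*. \tag{9}$$
For variables that are independent given a classical message of entropy $S$, Shannon's entropy power inequality gives (9) with 2 in place of $\kappa_*$.

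We now derive the converse. We may assume $Q\le R$, and for the moment $Q>0$. For $c$ with $s(c)\le Q$, define
$$a=\sqrt\nu\,e^{s(c)-R},\qquad b=ae^{-C},\qquad \bar a=\sqrt{1-a^2},\qquad \bar b=\sqrt{1-b^2},$$
$$u(c)=a^2(1-c^2),\qquad v(c)=2-2cab-2\bar a\bar b,\qquad F(c)=f_P\big(u(c),v(c)\big). \tag{10}$$
Note that $v-u=(\bar a-\bar b)^2+(b-ca)^2>0$. We show that every code has distortion at least $\min F$.

*Choice of parameters.* Let $\eta=a\bar b/(b\bar a)$, with $\eta=1$ when $C=0$, and let $k$ and $\theta$ be as in (7) and (2). Whenever $a<1$ or $C=0$,
$$u'=2u\Big(s'-\frac c{1-c^2}\Big),\qquad v'=\frac{2ab}k(s'-k),\qquad F'=(1-\theta)u'+\theta v'. \tag{11}$$
Here $u'>0$ for $c>0$. If $C>0$ and $a\uparrow1$, then $k\to0$ and $F'$ becomes positive. Hence (11) is valid at a minimizer $c$ of $F$, which we now fix.

If $\theta=0$, then $F'=u'$ forces $c=0$, so $F(c)=\nu e^{-2R}$. Holevo's bound gives $I(X;\hat X)\le I(X;\hat X|K)\le nR$, and the Shannon lower bound proves the claim.

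If $\theta>0$, then $c>0$, because $u'(0)=0$ and $v'(0)<0$. Put
$$\mu=(1-\theta)u+\frac{\theta ab}k,\qquad \lambda=\frac{\theta ab}{k\mu}.$$
Then (11) becomes $F'=2\mu s'(1-\gamma)$. Minimality gives $\gamma\ge1$, with equality unless $s(c)=Q$. In either case,
$$\gamma\big(\log M_q-ns(c)\big)\le\log M_q-ns(c). \tag{12}$$

*Application of Theorem 1.* Take $Y$ and $\tilde X$ from Lemma 1. Since $K$ is independent of $X$ and $Y\sim p_X$,
$$h(X|K,J)\ge h(X)-\log M_c,\qquad h(Y|K,J)\ge h(X)-\log M_c-nC.$$
Both $h(X/a\,|K,J)$ and $h(Y/b\,|K,J)$ are therefore at least
$$h(X)-n\log a-\log M_c=\tfrac n2\log(2\pi e)+nR-ns(c)-\log M_c.$$
Apply Theorem 1 to $(X/a,Y/b,\tilde X/a)$ given each value of $(K,J)$, and average. Using (12), $M_cM_q\le e^{nR}$ and the fact that conditioning reduces entropy, we obtain
$$\tfrac n2\log(2\pi e)\le\lambda h(V)+(1-\lambda)h(V').$$
Every random vector satisfies $h(V)\le\frac n2\log(2\pi e)+\frac12(\mathbb E\|V\|^2-n)$. Hence
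$$\lambda\,\mathbb E\|V\|^2+(1-\lambda)\,\mathbb E\|V'\|^2\ge n. \tag{13}$$

The choice of $\eta$ gives $\eta\bar a^2/a^2=\bar b^2/(\eta b^2)=\bar a\bar b/(ab)$. Together with $\mathbb E\|X\|^2=\mathbb E\|Y\|^2=n$, this yields
$$\tfrac1n\mathbb E\|V\|^2=1+\frac{k(\tilde v-v)}{ab},\qquad \tfrac1n\mathbb E\|V'\|^2=\frac{\tilde u}u.$$
So (13) says that $(1-\theta)(\tilde u-u)+\theta(\tilde v-v)\ge0$. By convexity, $f_P(\tilde u,\tilde v)\ge f_P(u,v)=\min F$, and Lemma 1 proves the claim. The case $Q=0$ follows by letting $Q\downarrow0$.

Section 3.2 supplies matching codes for the Gaussian source, which gives our main result.

**Theorem 2.** *With $a,b,\bar a,\bar b$ as in (10), every source satisfies*
$$D(R,Q,C,P)\ \ge\min_{c\ge0:\ s(c)\le\min(Q,R)}\Big\{a^2(1-c^2)+\Big(\sqrt{(\bar a-\bar b)^2+(b-ca)^2}-\sqrt P\Big)_+^2\Big\}. \tag{14}$$
*For the standard Gaussian source, equality holds for all $R,Q,C,P$.*

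For $Q=0$, this is the Gaussian formula of Qu et al. (2025), and of Wagner (2022) when $P=0$. By (11), any positive quantum rate strictly improves on that formula whenever the perception constraint is active.

For $C=P=0$ and $Q\ge R$, the Gaussian distortion is
$$\min_{s(c)\le R}2(1-c)e^{2s(c)-2R}.$$
Hence, for $0<\vartheta<\pi/2$, the least rate for distortion $2-2\cos\vartheta$ is
$$R_{\rm KL}(\vartheta)=\min_{\vartheta\le\vartheta'\le\pi/2}\Big\{s(\cos\vartheta')+\frac12\log\frac{1-\cos\vartheta'}{1-\cos\vartheta}\Big\}. \tag{15}$$
Kabatiansky & Levenshtein (1978) proved that a set of unit vectors in $\mathbb R^n$ with pairwise angles at least $\vartheta$ has at most $e^{n(R_{\rm KL}(\vartheta)+o(1))}$ elements. Their bound is thus exactly a rate-distortion function under perfect perception.

At high rate, (14) is tight for every source (the proof is in Appendix D).

**Theorem 3.** *Fix $Q\in[0,\infty]$ and $C,\xi\in[0,\infty)$, and define*
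$$\kappa(Q,C,\xi)=\inf_{c\in[0,1):\ s(c)\le Q}\Big\{e^{2s(c)}(1-c^2)+\big(e^{s(c)}|e^{-C}-c|-\sqrt\xi\big)_+^2\Big\}.$$
*For every source on $\mathbb R^d$ with finite second moment and finite differential entropy,*
$$\lim_{R\to\infty}\frac{D\big(R,Q,C,\xi D_0(R)\big)}{D_0(R)}=\kappa(Q,C,\xi).$$
*In particular, $D(R,\infty,0,0)/D_0(R)\to\kappa_*$.*

### 3.2. A Framework for Perceptual Reconstruction with Qubits

The framework splits the source into a coarse part $U$ and a Gaussian residual $G_1$.

*i) Classical stage.* The encoder selects a codeword for $U$ and sends its index, as in output-constrained coding (Saldi et al., 2015).

*ii) Quantum stage.* For each coordinate, the encoder prepares the wave function proportional to $\sqrt{\varphi_c(G_1,\cdot)}$. Schumacher (1995) compression reduces these states to rate $s(c)$. The decoder measures position and obtains a standard Gaussian $G_2$ having correlation $c$ with $G_1$.

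The following lemma gives the resulting performance (the proof is in Appendix C).

**Lemma 2.** *Let $(G_1,G_2)\sim\varphi_c^{\otimes d}$ be independent of a random vector $U$. Let $X_0$ be generated from $(U,G_1)$, and $(Y_0,\tilde X_0)$ from $(U,G_2)$, using independent private randomness. Assume that $X_0,Y_0\sim p$ and that $\tilde X_0$ is square-integrable. If*
$$\tfrac1dI(U;X_0)+s(c)<R,\qquad \tfrac1dI(U;Y_0)+s(c)<R+C,$$
*and either $s(c)<Q$ or $c=0$, then*
$$D(R,Q,C,P)\le f_P\big(\tfrac1d\mathbb E\|X_0-\tilde X_0\|^2,\ \tfrac1d\mathbb E\|X_0-Y_0\|^2\big).$$

For the Gaussian source, take $U$ standard Gaussian and
$$X_0=\bar aU+aG_1,\qquad Y_0=\bar bU+bG_2,\qquad \tilde X_0=\bar aU+caG_2.$$
The two distortions are $u(c)$ and $v(c)$. The two mutual informations per coordinate are $R-s(c)$ and $R+C-s(c)$. Applying Lemma 2 with parameters chosen for slightly smaller rates, and using continuity, gives equality in Theorem 2.

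For classical codes without shared randomness, an MSE-optimal encoder remains optimal under perfect perception (Yan et al., 2021). In this framework the encoder depends on the perception level: it uses $c=0$ when the constraint is inactive and $c>0$ otherwise, provided $Q>0$.

## 4. Numerical Illustration

### 4.1. The Cost of Perception with and without Qubits

Evaluating (6) gives $c_*\approx0.454$, which corresponds to the angle $63.0^\circ$. The table lists the high-rate cost $\kappa(Q,0,0)$.

| Qubits per coordinate | 0 | 0.01 | 0.05 | 0.1 | $\ge0.338$ |
|---|---|---|---|---|---|
| Cost of perfect perception | 2 | 1.909 | 1.825 | 1.784 | 1.743 |

About a third of a qubit per coordinate lowers the cost from 3.01 dB to 2.41 dB. Further qubits are worth no more than bits.

At low rate the relative saving is unbounded. For the Gaussian source with $C=P=0$, distortion $2-2c$ requires classical rate $-\frac12\log(1-c)\sim c/2$ as $c\to0$. The optimal quantum rate is $s(c)\sim\frac12c^2\log(1/c)$.

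### 4.2. Related Works

Quantum messages can generate classical correlations more cheaply than classical ones, and the one-shot cost is governed by positive semidefinite rank (Jain et al., 2013). The representation in Lemma 1 is standard in that literature. Garmaroudi et al. (2023) study output-constrained coding of a quantum source with a classical message, which is the opposite of our setting.

Alrabiah & Guruswami (2026) derive bounds on binary codes from posterior sampling and its quantum analogue. Classical channels give the Elias–Bassalygo bound, pure-state channels give the two MRRW bounds, and mixed states give better ones; see also Barg (2026). Our two-stage construction is a Gaussian counterpart of their masked pure-state channel. Their figure of merit is Holevo information, whereas a codec pays for the dimension of its message. Theorem 2 shows that, for this cost and the Gaussian source, neither mixed states nor entanglement across coordinates can improve on (15).

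The proof of Theorem 1 draws on stochastic localization (Eldan, 2013), the estimation-theoretic proof of the entropy power inequality (Verdú & Guo, 2006), and the estimation bound of Personick (1971). The inequality differs from that of König & Smith (2014), which concerns independent states entering a beam splitter. Giedke et al. (2003) proved that two-mode squeezed states, such as $\Gamma_c$, minimize entanglement for prescribed position and momentum correlations. Here the measurements are arbitrary, and only their classical outcomes are constrained.

## 5. Conclusion

We determined the Gaussian rate-distortion-perception function for codes that combine bits, qubits and shared randomness. We also determined its high-rate form for every source with finite variance and finite differential entropy. With a quantum representation, the doubling of the MSE is replaced at high rate by the Kabatiansky–Levenshtein factor $\kappa_*$.

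The exact function for non-Gaussian sources at finite rate remains open. In particular, we do not know whether the uniform binary source gives the second MRRW bound, or whether $\kappa_*$ bounds the cost from below for all sources at all rates.

## References

Alrabiah, O. and Guruswami, V. Binary code rate bounds via classical–quantum channels. arXiv:2608.09347, 2026.

Barg, A. Comments on the recent improvements of the MRRW bounds. arXiv:2609.01860, 2026.

Blau, Y. and Michaeli, T. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.

Chen, J. and Khisti, A. An overview of rate-distortion-perception theory. arXiv:2609.15580, 2026.

Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59(11), 2013.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Freirich, D., Michaeli, T., and Meir, R. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.

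Garmaroudi, H. M., Pradhan, S. S., and Chen, J. Rate-limited quantum-to-classical optimal transport in finite and continuous-variable quantum systems. arXiv:2305.10004, 2023.

Giedke, G., Wolf, M. M., Krüger, O., Werner, R. F., and Cirac, J. I. Entanglement of formation for symmetric Gaussian states. *Phys. Rev. Lett.*, 91, 2003.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.

Holevo, A. S. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.*, 9, 1973.

Jain, R., Shi, Y., Wei, Z., and Zhang, S. Efficient protocols for generating bipartite classical distributions and quantum states. *IEEE Trans. Inf. Theory*, 59(8), 2013.

Kabatiansky, G. A. and Levenshtein, V. I. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 14, 1978.

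König, R. and Smith, G. The entropy power inequality for quantum systems. *IEEE Trans. Inf. Theory*, 60(3), 2014.

Linder, T. and Zamir, R. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory*, 40(6), 1994.

Personick, S. D. Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inf. Theory*, 17(3), 1971.

Qu, X., Chen, J., Yu, L., and Xu, X. Rate-distortion-perception theory for the quadratic Wasserstein space. *IEEE Trans. Inf. Theory*, 71(11), 2025.

Saldi, N., Linder, T., and Yüksel, S. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 61(9), 2015.

Schumacher, B. Quantum coding. *Phys. Rev. A*, 51, 1995.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

Theis, L. and Agustsson, E. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.

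Verdú, S. and Guo, D. A simple proof of the entropy-power inequality. *IEEE Trans. Inf. Theory*, 52(5), 2006.

Wagner, A. B. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.

Yan, Z., Wen, F., Ying, R., Ma, C., and Liu, P. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. *ICML*, 2021.

Yan, Z., Wen, F., and Liu, P. Optimally controllable perceptual lossy compression. *ICML*, 2022.

---

# Supplementary Material

We prove Lemma 1, Theorem 1, Lemma 2 and Theorem 3 in that order. Throughout, $N$ denotes an independent standard Gaussian vector.

## A. Proof of Lemma 1

Generate $Y\sim p_X$ from $\hat X$ by an optimal $W_2$ coupling, and let $\tilde X=\mathbb E[X|\hat X]$. Then $X-\tilde X$ is orthogonal to every square-integrable function of $(\hat X,Y)$. Hence
$$\mathbb E\|\tilde X-Y\|^2=n(\tilde v-\tilde u),\qquad \mathbb E\|X-\hat X\|^2=n\tilde u+\mathbb E\|\tilde X-\hat X\|^2.$$
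Since $\mathbb E\|\hat X-Y\|^2\le nP$, the triangle inequality gives the first claim.

Now condition on a value of $(K,J)$. Let $\sigma_x$ be the state sent when $X=x$, and let $\rho=\mathbb E\sigma_X$. On the support of $\rho$, the operators
$$\mathsf M(\mathsf A)=\rho^{-1/2}\,\mathbb E[1_{X\in\mathsf A}\,\sigma_X]\,\rho^{-1/2}$$
form a POVM. Let $\mathsf M'$ be the decoder's POVM for $(Y,\tilde X)$, compressed to that support. The joint law is $\operatorname{tr}\big(\rho^{1/2}\mathsf M(\mathsf A)\rho^{1/2}\mathsf M'(\mathsf B)\big)$.

Naimark's theorem gives isometries $T,T'$ and projection-valued measures $\Pi,\Pi'$ with $\mathsf M=T^*\Pi T$ and $\mathsf M'=T'^*\Pi'T'$. Then $\Psi=T\rho^{1/2}T'^*$ satisfies (3) and has rank at most $M_q$. ∎

## B. Proof of Theorem 1

Since $s'(c)>c/(1-c^2)$, the assumption $\gamma\ge1$ forces $k>c/(1-c^2)$. This means $\eta+\eta^{-1}<c+c^{-1}$, that is, $c<\eta<1/c$. Put $\tilde\beta=\lambda k(\eta-c)$. Then $\beta,\tilde\beta>0$ and $\beta+\tilde\beta=\lambda\le1$.

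### B.1. A two-by-two inequality

For $z\in[0,1]$ and $A,B\in\mathbb C$, write $\langle A,B\rangle=\operatorname{Re}(A\bar B)$ and define
$$\begin{aligned}
H_z(A,B)={}&\gamma\tau(z)\big(z|A|^2+z|B|^2-2c\langle A,B\rangle\big)-\big(|A|^2+|B|^2-2cz\langle A,B\rangle\big)\\
&+(1-z^2)\big((1-\tilde\beta)|A|^2+(1-\beta)|B|^2\big)\\
&+(1-c^2)\lambda k\big(\eta|A|^2+\eta^{-1}|B|^2-2z\langle A,B\rangle\big).
\end{aligned}$$
We claim that
$$H_z(A,B)\ge0. \tag{16}$$

Let
$$g_1(z)=\gamma\tau(z)-(1-\tilde\beta)z,\qquad g_2(z)=\gamma\tau(z)-(1-\beta)z.$$
Both are nonnegative and concave on $[0,1]$, so $g=\sqrt{g_1g_2}$ is concave. By (5) and (7), $\gamma\tau(c)=\lambda k(1-c^2)+(1-\lambda)c$. This gives
$$g_1(c)=\lambda k(1-c/\eta)=\tilde\beta/\eta,\qquad g_2(c)=\lambda k(1-c\eta)=\eta\beta.$$
Collecting terms, $H_z=h_{11}|A|^2+h_{22}|B|^2-2h_{12}\langle A,B\rangle$, where
$$h_{11}=zg_1(z)+cg_2(c),\qquad h_{22}=zg_2(z)+cg_1(c),$$
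$$h_{12}=cg_1(z)+zg_2(c)=cg_2(z)+zg_1(c).$$
The diagonal entries are nonnegative. Multiplying the two expressions for $h_{12}$ gives
$$h_{11}h_{22}-h_{12}^2=(z^2-c^2)\big(g(z)^2-g(c)^2\big).$$
Moreover,
$$g(1)^2=(\gamma-1+\tilde\beta)(\gamma-1+\beta)\ge\beta\tilde\beta=g(c)^2.$$
A concave function with $g(1)\ge g(c)$ satisfies $g\ge g(c)$ on $[c,1]$ and $g\le g(c)$ on $[0,c]$. The determinant is therefore nonnegative, which proves (16).

### B.2. Gradual observation of a finite coupling

In this step, suppose that $(X,Y,\tilde X)$ takes finitely many values. Since $\Psi$ has finite rank, we may restrict to finite-dimensional invariant subspaces, and pad them to equal dimension.

Let
$$\Theta=\frac1{1-c^2}\begin{pmatrix}1&-c\\-c&1\end{pmatrix},$$
and let $L\in\mathbb R^{2n}$ collect the vectors $\Theta^{1/2}(X_i,Y_i)^{\mathsf T}$. Observe $Z_t=tL+\mathsf W_t$, where $\mathsf W$ is an independent standard Brownian motion. At time $t>0$, this is equivalent to observing
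$$(X,Y)+t^{-1/2}(G_1,G_2),\qquad (G_1,G_2)\sim\varphi_c^{\otimes n}. \tag{17}$$

Let $\ell_t(x,y)$ be the likelihood of the observation given $(x,y)$, divided by its marginal density. Let $\Psi_t$ be obtained from $\Psi$ by multiplying its $(x,y)$ block by $\sqrt{\ell_t(x,y)}$. Then $\Psi_t$ represents the posterior law of $(X,Y,\tilde X)$ through (3).

The filtering equation is $d\ell_t=\ell_t\,(L-\bar L_t)\cdot dW_t$. Here $\bar L_t$ is the posterior mean and $W$ is the innovation Brownian motion. By Itô's formula,
$$d\sqrt{\ell_t}=\sqrt{\ell_t}\,\Big(\tfrac12(L-\bar L_t)\cdot dW_t-\tfrac18\|L-\bar L_t\|^2dt\Big). \tag{18}$$

At a given time, choose bases in which $\Psi_t=\operatorname{diag}(\sqrt{\rho_j})$, and put
$$w_{jl}=\frac{\rho_j+\rho_l}2,\qquad z_{jl}=\frac{\sqrt{\rho_j\rho_l}}{w_{jl}}\in[0,1].$$
Pairs with $w_{jl}=0$ contribute nothing below and are omitted. Suppose the Hermitian matrices $A$ and $B$ represent real functions $\phi(X)$ and $\psi(Y,\tilde X)$. By (3), the posterior moments are
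$$\mathbb E_t\phi^2=\sum_{j,l}w_{jl}|A_{jl}|^2,\quad \mathbb E_t\psi^2=\sum_{j,l}w_{jl}|B_{jl}|^2,\quad \mathbb E_t\phi\psi=\sum_{j,l}w_{jl}z_{jl}\langle A_{jl},B_{jl}\rangle. \tag{19}$$
Completing the square in either variable gives
$$\mathbb E_t(\phi-\psi)^2\ge\max\Big\{\sum_{j,l}w_{jl}(1-z_{jl}^2)|A_{jl}|^2,\ \sum_{j,l}w_{jl}(1-z_{jl}^2)|B_{jl}|^2\Big\}. \tag{20}$$

*Change in entanglement.* Each scalar component of $L-\bar L_t$ acts as $\Psi_t\mapsto A\Psi_t+\Psi_tB$ for Hermitian $A$ and $B$. By (18), its contribution to $d\Psi_t$ is
$$\tfrac12(A\Psi_t+\Psi_tB)\,dW-\tfrac18(A^2\Psi_t+2A\Psi_tB+\Psi_tB^2)\,dt.$$
For $\rho=\Psi_t\Psi_t^*$, the drift terms involving $B$ cancel against the quadratic variation. The contribution to $d\rho$ is
$$\Big(\tfrac12(A\rho+\rho A)+\Psi_tB\Psi_t^*\Big)dW-\tfrac18[A,[A,\rho]]\,dt.$$
The matrix multiplying $dW$ has entries $w_{jl}(A_{jl}+z_{jl}B_{jl})$.

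Apply Itô's formula to the smooth function $-\operatorname{tr}(\rho+\delta)\log(\rho+\delta)$, with $\delta>0$. Let $\Delta_{jl}$ be the divided difference of $\log$ at $\rho_j+\delta$ and $\rho_l+\delta$. The contribution to the drift is
$$\sum_{j,l}\Delta_{jl}\Big(\tfrac18(\rho_j-\rho_l)^2|A_{jl}|^2-\tfrac12w_{jl}^2|A_{jl}+z_{jl}B_{jl}|^2\Big).$$
Since $(\rho_j-\rho_l)^2=4w_{jl}^2(1-z_{jl}^2)$, this equals
$$-\tfrac12\sum_{j,l}w_{jl}\,(w_{jl}z_{jl}\Delta_{jl})\big(z_{jl}|A_{jl}|^2+z_{jl}|B_{jl}|^2+2\langle A_{jl},B_{jl}\rangle\big).$$
As $\delta\downarrow0$, we have $w_{jl}z_{jl}\Delta_{jl}\uparrow\tau(z_{jl})\le1$, by (5) with $r=\frac12|\log(\rho_j/\rho_l)|$. For fixed $\delta$ the stochastic integrals have bounded integrands and mean zero. We may therefore take expectations and let $\delta\downarrow0$ by dominated convergence.

From now on, $A^{i}$ and $B^{i}$ represent $X_i$ and $Y_i$ minus their posterior means. For an expression in $(z,A,B)$, write
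$$[\![\,\cdot\,]\!]_t=\frac1{2(1-c^2)}\ \mathbb E\int_0^t\sum_{i,j,l}w_{jl}\,(\,\cdot\,)\big|_{(z_{jl},A^i_{jl},B^i_{jl})}\,dt'.$$
Summing over the components of $L$ gives
$$\mathbb ES(\Psi_t)-S(\Psi)=-\big[\!\big[\tau(z)\big(z|A|^2+z|B|^2-2c\langle A,B\rangle\big)\big]\!\big]_t. \tag{21}$$

*Change in information.* Write $I_t(T)=I(T;\sqrt t\,T+N)$. The I-MMSE identity (Guo et al., 2005) states that $dI_t(T)/dt$ is half the minimum MSE of estimating $T$ from $\sqrt t\,T+N$. With (19), it gives
$$I(X,Y;Z_t)=\big[\!\big[\,|A|^2+|B|^2-2cz\langle A,B\rangle\,\big]\!\big]_t. \tag{22}$$
Given $X$, the observation reveals $Y$ at signal-to-noise ratio $t/(1-c^2)$, and symmetrically. The conditional I-MMSE identity and (20) give
$$I(Y;Z_t|X)\ge\big[\!\big[(1-z^2)|B|^2\big]\!\big]_t,\qquad I(X;Z_t|Y)\ge\big[\!\big[(1-z^2)|A|^2\big]\!\big]_t. \tag{23}$$

By (17) and the definition of $k$, the observation $Z_t$ determines a copy of $V+t^{-1/2}N$. Likewise, $(Z_t,Y,\tilde X)$ determines $X-\tilde X+t^{-1/2}(G_1-cG_2)$, and hence a copy of $V'+t^{-1/2}N$. Extra information only lowers the minimum MSE. By (19) and (20),
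$$I_t(V)\ge(1-c^2)k\,\big[\!\big[\eta|A|^2+\eta^{-1}|B|^2-2z\langle A,B\rangle\big]\!\big]_t,\qquad I_t(V')\ge\big[\!\big[(1-z^2)|A|^2\big]\!\big]_t. \tag{24}$$

Finally, $I_t(X)\le I(X;Z_t)=I(X,Y;Z_t)-I(Y;Z_t|X)$, and similarly for $Y$. Combine (21)–(24), using $\beta+1-\lambda=1-\tilde\beta$:
$$\gamma\big(\mathbb ES(\Psi_t)-S(\Psi)\big)+(1-\beta)I_t(X)+\beta I_t(Y)-\lambda I_t(V)-(1-\lambda)I_t(V')\le-[\![H_z(A,B)]\!]_t\le0.$$
Put $\varepsilon=t^{-1/2}$, so that $I_t(T)=h(T+\varepsilon N)-h(\varepsilon N)$. The noise entropies cancel, leaving
$$\begin{aligned}
&(1-\beta)h(X+\varepsilon N)+\beta h(Y+\varepsilon N)+\gamma\,\mathbb ES(\Psi_t)\\
&\qquad\le\lambda h(V+\varepsilon N)+(1-\lambda)h(V'+\varepsilon N)+\gamma S(\Psi).
\end{aligned} \tag{25}$$

### B.3. Removing the discretization

Return to the coupling of Theorem 1. Since $X$ and $Y$ have densities, the ranges of $\Psi$ and $\Psi^*$ lie in the absolutely continuous subspaces of the measurements of $X$ and $Y$. By the spectral theorem, $\Psi$ can be represented on $L^2(\mathbb R^n;\ell^2)$ by a kernel $\Psi(x,y)$. Its values are Hilbert–Schmidt operators, and $\|\Psi(x,y)\|^2$ is the density of $(X,Y)$.

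For an operator $T$ with singular values $\sigma_j$, let
$$\hat S(T)=\sum_j\sigma_j^2\log\big(\|T\|^2/\sigma_j^2\big).$$
All terms are nonnegative, and singular values are continuous in Hilbert–Schmidt norm. Hence $\hat S$ is lower semicontinuous.

Let $\varphi=\varphi_c^{\otimes n}$, and let $\varphi^\varepsilon$ be the density of $\varepsilon(G_1,G_2)$. The expected posterior entanglement is
$$\mathbb ES(\Psi_t)=\int_{\mathbb R^{2n}}\hat S(\Psi^\varepsilon_\omega)\,d\omega,\qquad \Psi^\varepsilon_\omega(x,y)=\Psi(x,y)\sqrt{\varphi^\varepsilon\big(\omega-(x,y)\big)}. \tag{26}$$

Take finite-valued quantizers $q_m$ with $\|q_m(x)\|\le\|x\|$ and $q_m(x)\to x$ pointwise. Apply (25) to $(q_m(X),q_m(Y),q_m(\tilde X))$, which is a coupling with the same $\Psi$. Each term passes to the limit in the required direction.

- For each $\omega$, the quantized version of $\Psi_\omega^\varepsilon$ converges in Hilbert–Schmidt norm, by dominated convergence. Fatou's lemma bounds the limit inferior of the entanglement term from below by (26).
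- The two entropies on the left are lower semicontinuous, because mutual information is lower semicontinuous under weak convergence.
- The two entropies on the right are upper semicontinuous under $L^2$ convergence, because relative entropy to a standard Gaussian is lower semicontinuous and second moments converge.

Thus (25) holds for the original coupling.

### B.4. The small-noise limit

Translating and rescaling $x$ and $y$ separately are unitary operations. So $\Psi_\omega^\varepsilon$ has the same singular values as the kernel
$$T^\varepsilon_\omega(\zeta)=\Psi(\omega-\varepsilon\zeta)\sqrt{\varphi(\zeta)},\qquad\zeta\in\mathbb R^n\times\mathbb R^n.$$
By continuity of translation in $L^2$ and dominated convergence,
$$\int\big\|T_\omega^\varepsilon-\Psi(\omega)\otimes\Gamma_c^{\otimes n}\big\|^2d\omega=\int\varphi(\zeta)\,\|\Psi(\cdot-\varepsilon\zeta)-\Psi\|^2\,d\zeta\longrightarrow0.$$
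Along some sequence $\varepsilon\to0$, the convergence holds for almost every $\omega$. Entanglement is additive under tensor products, so
$$\hat S\big(\Psi(\omega)\otimes\Gamma_c^{\otimes n}\big)\ge\|\Psi(\omega)\|^2\,ns(c).$$
Fatou's lemma gives $\liminf\mathbb ES(\Psi_t)\ge ns(c)$ along this sequence.

We also have $h(X+\varepsilon N)\ge h(X)$ and $h(Y+\varepsilon N)\ge h(Y)$. The upper semicontinuity noted above gives $\limsup h(V+\varepsilon N)\le h(V)$, and likewise for $V'$. Letting $\varepsilon\to0$ in (25) proves (8). ∎

## C. Proof of Lemma 2

Choose $\epsilon>0$ so that both rate conditions remain strict with $s(c)+\epsilon$ in place of $s(c)$, and so that $s(c)+\epsilon\le Q$ if $c>0$. Use $\lfloor e^{nC}\rfloor$ seed values and
$$M_c=\lfloor e^{n(R-s(c)-\epsilon)}\rfloor,\qquad M_q=\lfloor e^{n(s(c)+\epsilon)}\rfloor,$$
with $M_q=1$ if $c=0$.

*An ideal experiment.* Draw independent codewords, one for each value of $(K,J)$, from $p_U^{\otimes n/d}$. Choose $(K,J)$ uniformly and, independently, $(G_1,G_2)\sim\varphi_c^{\otimes n}$. Generate $X$ and $(Y,\tilde X)$ by applying the given channels sample by sample.

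The soft-covering lemma (see Cuff, 2013) concerns a memoryless channel driven by a uniformly chosen word of a random codebook. If the codebook rate exceeds the mutual information, the expected total variation distance between the output and the i.i.d. law tends to zero. Apply it to each seed's codebook for $X$, and to the whole codebook for $Y$. Together with the law of large numbers, it gives a sequence of fixed codebooks for which:

1. the law of $(K,X)$ approaches $p_K\times p_X$ in total variation;
2. the law of $Y$ approaches $p_X$ in total variation;
3. $\frac1n\|X-\tilde X\|^2$ and $\frac1n\|X-Y\|^2$ converge in probability to the two distortions in the lemma, which we call $u_0$ and $v_0$.

*Truncation.* Keep the $M_q$ largest singular values of $\Gamma_c^{\otimes n}$ and normalize, obtaining a kernel $\Gamma'$. The asymptotic equipartition property gives $\|\Gamma'-\Gamma_c^{\otimes n}\|\to0$. Replacing the density of $(G_1,G_2)$ by $|\Gamma'|^2$ therefore preserves properties 1–3.

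*The code.* On input $(X,K)$, the encoder samples $(J,G_1)$ from its conditional law in the truncated experiment. It sends $J$ and the normalized vector $\Gamma'(G_1,\cdot)$, which lies in a fixed $M_q$-dimensional subspace of $L^2(\mathbb R^n)$. The decoder measures position and obtains $G_2$ with density proportional to $|\Gamma'(G_1,\cdot)|^2$. It then generates $(Y,\tilde X)$.

Given $(K,X)$, this is exactly the truncated experiment. By property 1, properties 2 and 3 also hold for the true source.

*Exact perception.* A maximal coupling lets the decoder change $Y$ with vanishing probability so that $Y\sim p_X$ exactly. The decoder also projects $\tilde X$ onto the ball of radius $\sqrt{2n}$. This ball contains $X$ with probability tending to one, and on that event the projection cannot increase the error.

The variables $\|X\|^2/n$ and $\|Y\|^2/n$ are averages of i.i.d. integrable terms, so they are uniformly integrable. Hence the two expected distortions are at most $u_0+o(1)$ and $v_0+o(1)$.

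*Interpolation.* Let $X^*=\mathbb E[X|Y,\tilde X]$, and let $u^*$ and $v^*$ be the MSEs of $X^*$ and $Y$. The decoder outputs
$$\hat X=Y+\min\Big\{1,\sqrt{P/(v^*-u^*)}\Big\}(X^*-Y),$$
with $\hat X=Y$ if $v^*=u^*$. Then $\mathbb E\|\hat X-Y\|^2\le nP$, so the perception constraint holds. By orthogonality and monotonicity of $f_P$, the distortion is $f_P(u^*,v^*)\le f_P(u_0,v_0)+o(1)$. ∎

## D. Proof of Theorem 3

The Shannon lower bound gives $D_0(R)\ge\nu e^{-2R}$. Under our assumptions on the source, the ratio of the two sides tends to 1 (Linder & Zamir, 1994). Also, $\sqrt{\kappa(Q,C,\xi)}$ is 1-Lipschitz in $\sqrt\xi$, and $D$ is nonincreasing in $P$. It is therefore enough to prove the theorem with $\nu e^{-2R}$ in place of $D_0(R)$.

*Lower bound.* Dropping $(\bar a-\bar b)^2$ from (14) gives, at every rate,
$$D(R,Q,C,\xi\nu e^{-2R})\ge\kappa(Q,C,\xi)\,\nu e^{-2R}.$$

*Upper bound.* Let $U\sim p$. As in B.4, $h(U+\sigma N)\to h(U)$ when $\sigma\to0$. Talagrand's (1996) inequality states that
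$$W_2^2\big(q,\mathcal N(y,\sigma^2I)\big)\le2\sigma^2\,\mathrm{KL}\big(q\,\|\,\mathcal N(y,\sigma^2I)\big).$$
Apply it to the posterior $q$ of $U$ given $U+\sigma N=y$, and average over $y$. The average relative entropy equals $h(U+\sigma N)-h(U)$. By convexity of $W_2^2$,
$$W_2^2\big(p,\ p*\mathcal N(0,2\sigma^2I)\big)\le2\sigma^2\big(h(U+\sigma N)-h(U)\big)=o(\sigma^2). \tag{27}$$

Fix $\epsilon>0$, and fix $c$ with $s(c)<Q$ or $c=0$. Put $a=(1+\epsilon)\sqrt\nu\,e^{s(c)-R}$ and $b=ae^{-C}$. Obtain $X_0\sim p$ from $U+aG_1$, and $Y_0\sim p$ from $U+bG_2$, by optimal $W_2$ couplings. Let $\tilde X_0=U+caG_2$.

By data processing, as $R\to\infty$,
$$\tfrac1dI(U;X_0)\le R-s(c)-\log(1+\epsilon)+o(1),$$
and the same bound with $R+C$ in place of $R$ holds for $Y_0$. So Lemma 2 applies for all large $R$. By (27), its two distortions are
$$a^2(1-c^2)+o(a^2)\qquad\text{and}\qquad a^2(1-c^2)+(b-ca)^2+o(a^2).$$
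Substitute them into (1) with $P=\xi\nu e^{-2R}$, and divide by $\nu e^{-2R}$. Let $R\to\infty$, then $\epsilon\to0$, and take the infimum over $c$. The limit superior is at most $\kappa(Q,C,\xi)$. Finally, $\kappa(\infty,0,0)=\kappa_*$ by (6). ∎
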